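# When Is an Aggregate Feedback Nash? A Trace Criterion for Linear-Quadratic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a stabilizing feedback $u=-Kx$ of a controllable system $(A,B)$ with $n$ states is the combined action of selfish players at a feedback Nash equilibrium. The number of players, their shares of the actuators and their quadratic costs are all free. The answer is governed by the scalar function $\tau(s)=\operatorname{tr}K(sI-A+BK)^{-1}B$. For positive definite state weights, it is necessary that $\tau$ be strictly positive real and that an explicit inequality hold at certain nonreal poles. These conditions are also sufficient when the oscillatory modes are independently actuated, in particular whenever $B$ is invertible or all closed-loop poles are real. For distinct poles, under nondegeneracy conditions and a stronger inequality at the nonreal ones, $N\ge 2n$ single-input players suffice exactly when $|N-\tau(j\omega)|\le N$ for all $\omega$. Without independent actuation, deciding whether a feedback is Nash is NP-hard.

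## I. Introduction

Inverse optimal control asks which feedback laws can be explained by optimization. Kalman answered this for single-input linear systems with his circle criterion [1], and Fujii and Narazaki treated several inputs [2]. Huang, Zhang and Zhu [3] carried the frequency-domain approach to differential games. In their formulation a leader chooses costs to make a prescribed strategy profile Nash, and each player must pass a circle criterion of its own. The inducing costs have also been described or computed for deterministic, descriptor and stochastic games [4]–[7].

In these works the players, their input matrices and their individual actions are data. A leader, however, may care only about the closed loop, and may be free to divide the actuators among followers. An observer may see only the total input. Both face the same question: *which aggregate feedbacks are Nash, and how many players does it take?* The inverse problem for a given profile is convex. This one is bilinear and has no fixed number of unknowns.

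Economics has related questions. Debreu showed that, with as many consumers as goods, individual rationality places essentially no restriction on aggregate excess demand [8]. Rationalization of nonlinear dynamics by discounted games is studied in [9], [10]. We know of no such study for linear-quadratic games.

In this paper we show that some restrictions survive aggregation, and we identify them.

- For positive definite state weights and independently actuated oscillatory modes, Theorem 2 gives a necessary and sufficient condition in closed form.
- For distinct poles, under the further conditions of Assumption 3, Theorem 3 determines exactly which numbers $N\ge2n$ of single-input players are possible. The test is Kalman's criterion for a circle of radius $N$, applied to a trace.
- Theorem 4 shows that the problem is NP-hard when independent actuation is dropped.

Two ingredients have close relatives. When $B=I$, the dual cone in Lemma 3 is, up to sign, the one that defines the Lyapunov order of Cohen and Lewkowicz [11]. Ter Horst and van der Merwe characterize that order within the bicommutant [12], and we do not use their result. Lemma 2 refines the classical maximality of the outer spectral factor; see [13] for other extremal properties of that factor.

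### A. Notation

A prime denotes transposition, a bar denotes entrywise conjugation, and $j=\sqrt{-1}$. For a real-valued function on the imaginary axis, $f\ge0$ is meant at every point, and $f\gg0$ means $\inf_\omega(1+\omega^2)f(j\omega)>0$. Thus $\operatorname{Re}\tau\gg0$ is strict positive realness. For a complex row $\beta$, $\ker_{\mathbb R}\beta$ is the set of real vectors that it annihilates.

## II. Problem Formulation

Consider $\dot x=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and a target feedback $u=-Kx$.

**Assumption 1.** The pair $(A,B)$ is controllable, $B$ has rank $m$, and $F=A-BK$ is Hurwitz.

This assumption holds throughout. The leader chooses finitely many players and gives player $i$ a matrix $V_i\in\mathbb R^{m\times m_i}$ of rank $m_i$. The total input is $u=\sum_iV_iu_i$, so player $i$ has input matrix $B_i=BV_i$. Players may share actuators. As in [3], player $i$ uses a strategy $u_i=-K_ix$ and minimizes

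$$
J_i=\int_0^\infty\Big(x'Q_ix+\sum_l u_l'R_{il}u_l\Big)dt,\qquad Q_i\succeq0,\quad R_{ii}\succ0,\quad R_{il}\succeq0 .
$$

A stabilizing profile is a feedback Nash equilibrium if no player can lower its cost, from any initial state, by a unilateral change of gain that preserves stability.

**Definition 1.** The gain $K$ is *$N$-Nash* if some such game with $\sum_i m_i=N$ has a feedback Nash equilibrium with $\sum_iV_iK_i=K$. It is *strictly $N$-Nash* if in addition every $Q_i\succ0$. It is *(strictly) Nash* if it is (strictly) $N$-Nash for some $N$.

We use the following standard description of equilibria.

**Theorem 1** ([14]; see [3, Theorem 1 and Proposition 1]). *A stabilizing profile with closed-loop matrix $F$ is a feedback Nash equilibrium if and only if there are symmetric $P_i$ such that, for every $i$,*

$$
F'P_i+P_iF+Q_i+\sum_lK_l'R_{il}K_l=0,\qquad R_{ii}K_i=B_i'P_i .
$$

**Remark 1.** Deviations must preserve stability, so Theorem 1 needs no detectability of the costs. The rank condition in [3, Theorem 2] expresses detectability and therefore does not appear below. Detectability is automatic when $Q_i\succ0$.

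## III. Main Results

We regard $F$ and $B$ as fixed, so that $A=F+BK$ varies with $K$. For a column $b$ and a row $k$, consider the condition

$$
b'P=k,\qquad F'P+PF+k'k\preceq0\qquad\text{for some symmetric }P. \tag{1}
$$

Its *strict form* has $\prec$ in place of $\preceq$. Lemma 1 in the Appendix relates (1) to Kalman's criterion.

**Proposition 1.**

1. *$K$ is (strictly) $N$-Nash if and only if $K=\sum_{i=1}^Nv_ik_i$, where $0\ne v_i\in\mathbb R^m$ and each $(Bv_i,k_i)$ satisfies (the strict form of) (1).*
2. *The strictly Nash gains form the convex cone $\mathcal C$ of nonempty finite sums of matrices $vv'B'P$, with $v\ne0$, $P=P'$ and $F'P+PF\prec0$. Every Nash gain lies in the closure of $\mathcal C$.*
3. *If $\operatorname{Re}k(sI-F)^{-1}Bv\gg0$, then $vk\in\mathcal C$.*

*Proof.* Given an equilibrium, write $R_{ii}^{-1}=\sum_{a=1}^{m_i}r_{ia}r_{ia}'$. Put $v_{ia}=V_ir_{ia}$ and $k_{ia}=v_{ia}'B'P_i$. Then $\sum_av_{ia}k_{ia}=V_iK_i$ and $\sum_ak_{ia}'k_{ia}=K_i'R_{ii}K_i$, so $F'P_i+P_iF+k_{ia}'k_{ia}\preceq-Q_i$. Conversely, take $R_{ii}=1$, zero cross weights, and $Q_i=-(F'P_i+P_iF+k_i'k_i)$. This proves 1.

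If $F'P+PF\prec0$ and $k=v'B'P$, then $(Bv,k/L)$ satisfies the strict form of (1) with the matrix $P/L$ for large integers $L$. Taking $L$ copies of this player, together with part 1, identifies $\mathcal C$. Adding a small strict Lyapunov matrix to each $P_i$ proves the closure statement. For 3, Lemma 1 shows that $(Bv,k/L)$ satisfies the strict form of (1) for large $L$. ∎

We may therefore take all players to have a single input. For a decomposition $K=\sum_iv_ik_i$, put $\tau_i(s)=k_i(sI-F)^{-1}Bv_i$. The sum of these functions does not depend on the decomposition:

$$
\sum_i\tau_i(s)=\tau(s):=\operatorname{tr}K(sI-F)^{-1}B. \tag{2}
$$

Let $\chi$ be the minimal polynomial of $F$, of degree $d$. We call its roots $\lambda$ the *poles* and denote their multiplicities by $d_\lambda$. Let $\mathcal T$ be the space of real strictly proper functions with denominator $\chi$. For $\psi\in\mathcal T$ define

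$$
\phi[\psi](s)=\chi(s)\chi(-s)\big(\psi(s)+\psi(-s)\big).
$$

The functions $\psi(s)$ and $\psi(-s)$ have no common pole, so $\phi$ is injective. By dimension, it maps $\mathcal T$ onto the real even polynomials of degree at most $2d-2$. Moreover,

$$
\rho_\lambda[\psi]:=\lim_{s\to\lambda}(s-\lambda)^{d_\lambda}\psi(s)=\frac{\phi[\psi](\lambda)}{\Delta_\lambda},\qquad
\Delta_\lambda:=\lim_{s\to\lambda}\frac{\chi(s)\chi(-s)}{(s-\lambda)^{d_\lambda}} . \tag{3}
$$

We write $\rho_\lambda=\rho_\lambda[\tau]$.

Let $\Pi_\lambda$ be the spectral projector of $F$ at $\lambda$, and put $M_\lambda=(F-\lambda I)^{d_\lambda-1}\Pi_\lambda B$. Controllability gives $M_\lambda\ne0$. Call $v\in\mathbb R^m$ *regular* if $M_\lambda v\ne0$ for every pole, that is, if $Bv$ has minimal polynomial $\chi$. Regular vectors are dense. For regular $v$, every element of $\mathcal T$ equals $k(sI-F)^{-1}Bv$ for some real row $k$.

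Call $\lambda$ *planar* if $M_\lambda=z_\lambda\beta_\lambda$ for a column $z_\lambda$ and a row $\beta_\lambda$ such that $\beta_\lambda$ and $\bar\beta_\lambda$ are linearly independent. Real poles are never planar. We choose conjugate factors at conjugate poles, and write $\Lambda_+$ for the set of planar poles in the upper half-plane. At a planar pole define

$$
\sigma_\lambda=\bar\beta_\lambda Kz_\lambda,\qquad \zeta_\lambda(v)=\bar\beta_\lambda v/\beta_\lambda v .
$$

The modulus $|\sigma_\lambda|$ does not depend on the factorization, and $|\zeta_\lambda(v)|=1$. Since $\rho_\lambda[\tau_i]=(k_iz_\lambda)(\beta_\lambda v_i)$, we have

$$
\sigma_\lambda=\sum_i\rho_\lambda[\tau_i]\,\zeta_\lambda(v_i). \tag{4}
$$

If $\beta_\lambda v_i=0$, any unimodular number may stand for $\zeta_\lambda(v_i)$ in (4).

### A. The case of independently actuated oscillations

**Assumption 2.** Either $m=n$, or every planar pole has $d_\lambda=1$ and the rows $\beta_\lambda$ of the planar poles, conjugates included, are linearly independent.

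When $m=n$ these rows are also independent, because the $\beta_\lambda B^{-1}$ are left eigenvectors for distinct eigenvalues. In both cases, then, the map $v\mapsto(\beta_\lambda v)_{\lambda\in\Lambda_+}$ sends $\mathbb R^m$ onto $\mathbb C^{\Lambda_+}$. Assumption 2 holds for every $B$ if all poles are real, whatever the Jordan structure. It also holds if $m=1$, or if the nonreal eigenvalues form one simple pair.

**Theorem 2.** *If $K$ is strictly Nash, then both conditions below hold.*

*(a) $\operatorname{Re}\tau\gg0$.*

*(b) Write $\phi[\tau](s)=h(s)h(-s)$ with $h$ a real Hurwitz polynomial. At every planar pole,*

$$
|\sigma_\lambda|<\Sigma_\lambda:=\frac{|h(\lambda)|^2+|h(-\lambda)|^2}{2|\Delta_\lambda|}.
$$

*Under Assumption 2, conditions (a) and (b) conversely imply that $K$ is strictly Nash.*

*Proof.* Under (a), $h$ exists and has degree $d-1$. If there is a planar pole, then $d\ge2$, so $|h(\lambda)|<|h(-\lambda)|$. By (3),

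$$
|\rho_\lambda|=|h(\lambda)h(-\lambda)|/|\Delta_\lambda|<\Sigma_\lambda. \tag{5}
$$

*Necessity.* Decompose $K$ as in Proposition 1. Lemma 1 gives $\operatorname{Re}\tau_i\gg0$, and (a) follows from (2). Choose $0<\epsilon<1/N$ with $\operatorname{Re}(\tau_i-\epsilon\tau)\ge0$ for all $i$. The polynomials $\phi[\tau_i-\epsilon\tau]$ are nonnegative on the imaginary axis and sum to $(1-N\epsilon)\phi[\tau]$. Lemma 2 and (3)–(5) give

$$
|\sigma_\lambda|\le\sum_i|\rho_\lambda[\tau_i]|\le(1-N\epsilon)\Sigma_\lambda+N\epsilon|\rho_\lambda|<\Sigma_\lambda .
$$

*Sufficiency.* The key point is that one splitting of $\tau$ attains the bound $\Sigma_\lambda$ at all poles at once. Let $h_e$ and $h_o$ be the even and odd parts of $h$. Define $\psi_e,\psi_o\in\mathcal T$ by $\phi[\psi_e]=h_e^2$ and $\phi[\psi_o]=-h_o^2$. Both have nonnegative real part, and their sum is $\tau$. The parallelogram law gives

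$$
|\rho_\lambda[\psi_e]|+|\rho_\lambda[\psi_o]|=\Sigma_\lambda .
$$

Put

$$
\tau_1=\tau_2=\tfrac{1-\epsilon}2\psi_e+\tfrac\epsilon4\tau,\qquad \tau_3=\tau_4=\tfrac{1-\epsilon}2\psi_o+\tfrac\epsilon4\tau .
$$

These functions sum to $\tau$. For small $\epsilon>0$ they satisfy $\operatorname{Re}\tau_i\gg0$, and $\sum_i|\rho_\lambda[\tau_i]|>|\sigma_\lambda|$ on $\Lambda_+$. Sums of two complex numbers of modulus $r$ fill the closed disk of radius $2r$. Hence there are unimodular $\zeta_{i\lambda}$ with

$$
\sum_{i=1}^4\rho_\lambda[\tau_i]\zeta_{i\lambda}=\sigma_\lambda\qquad(\lambda\in\Lambda_+).
$$

By Assumption 2, choose $v_i$ with $\zeta_\lambda(v_i)=\zeta_{i\lambda}$ on $\Lambda_+$. Approximate each $v_i$ by regular vectors $\hat v_i$, and choose $\hat k_i$ with $\hat k_i(sI-F)^{-1}B\hat v_i=\tau_i$. By Proposition 1, $\hat K=\sum_i\hat v_i\hat k_i$ lies in $\mathcal C$. It has the same $\tau$ as $K$, and by (4) its numbers $\sigma_\lambda$ converge to those of $K$.

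Let $Y$ be any matrix such that $\operatorname{tr}(\,\cdot\,Y)\ge0$ on $\mathcal C$. Lemma 3 gives $\operatorname{tr}KY=\lim\operatorname{tr}\hat KY\ge0$. By separation, $K$ lies in the closure of $\mathcal C$.

Finally, (a) and (b) define an open set of gains, because under (a) the factor $h$ with positive leading coefficient depends continuously on $K$. An open subset of the closure of a convex set lies in that convex set. Thus $K\in\mathcal C$. ∎

**Corollary 1.** *If all poles are real, then $K$ is strictly Nash if and only if $\operatorname{Re}\tau\gg0$.*

**Remark 2.** Let $B=I$ and $F=-I$. A single optimizer can produce only gains $K=R^{-1}P$, whose eigenvalues are real and nonnegative. By Corollary 1, $K$ is strictly Nash exactly when $\operatorname{tr}K>0$.

Condition (b) is a further restriction. Take $B=I$, $\omega_0>0$ and

$$
F=\begin{bmatrix}-1&\omega_0\\-\omega_0&-1\end{bmatrix},\qquad K=\begin{bmatrix}1+\gamma&0\\0&1-\gamma\end{bmatrix}.
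$$

With $r=\sqrt{1+\omega_0^2}$ we have $\tau=2(s+1)/(s^2+2s+r^2)$, so (a) holds for every $\gamma$. Here $h=2(s+r)$, $|\Delta_\lambda|=8r\omega_0$ and $|\sigma_\lambda|=|\gamma|$. Therefore $K$ is strictly Nash exactly when $\gamma^2<1+\omega_0^{-2}$.

### B. The case of a prescribed number of players

Suppose that $F$ has $n$ distinct eigenvalues. Let $z_\lambda$ be right eigenvectors, real at real poles and conjugate at conjugate poles. Let $w_\lambda$ be the dual rows, and put $\beta_\lambda=w_\lambda B$ at every pole. Then $M_\lambda=z_\lambda\beta_\lambda$ and $\rho_\lambda=\beta_\lambda Kz_\lambda$.

**Assumption 3.** The matrix $F$ has $n$ distinct eigenvalues, and:

1. the rows $\beta_\lambda$ of the nonreal poles are linearly independent;
2. $\beta_\mu\notin\operatorname{span}\{\beta_\lambda,\bar\beta_\lambda\}$ whenever $\mu\notin\{\lambda,\bar\lambda\}$;
3. $\rho_\lambda\neq0$ at real poles, and $|\sigma_\lambda|<|\rho_\lambda|$ at nonreal poles.

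For distinct real poles and $m\ge2$, this holds for generic $(B,K)$. For distinct poles and $m=n$, items 1 and 2 are automatic.

**Theorem 3.** *If $K$ is $N$-Nash, then*

$$
2\operatorname{Re}\tau-|\tau|^2/N\ge0,\qquad\text{that is,}\qquad |N-\tau(j\omega)|\le N\ \text{ for all }\omega. \tag{6}
$$

*Under Assumption 3 and for $N\ge2n$, the converse holds. Both statements remain true for strictly $N$-Nash gains if the first inequality in (6) is read with $\gg$.*

*Proof.* Necessity follows from Lemma 1 and the identity

$$
2\operatorname{Re}\tau-\frac{|\tau|^2}N=\sum_i\big(2\operatorname{Re}\tau_i-|\tau_i|^2\big)+\sum_i\Big|\tau_i-\frac\tau N\Big|^2. \tag{7}
$$

For the converse we arrange that $\tau_i=\tau/N$ for every player. Put $\pi_\lambda(v)=v/\beta_\lambda v$. It suffices to find real $v_1,\dots,v_N$, with all $\beta_\lambda v_i\neq0$, such that

$$
\sum_{i=1}^N\pi_\lambda(v_i)=\frac{N}{\rho_\lambda}Kz_\lambda\qquad\text{for every pole }\lambda. \tag{8}
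$$

Indeed, the rows $k_i=N^{-1}\sum_\lambda\rho_\lambda w_\lambda/\beta_\lambda v_i$ are then real, and they satisfy $\sum_iv_ik_i=K$ and $\tau_i=\tau/N$. Each pair $(F,Bv_i)$ is controllable, so Lemma 1 and Proposition 1 finish the proof.

*Step 1: decoupling the equations.* To each pole $\mu$ assign two players, with directions $g_\mu\pm\epsilon y_\mu$. Here $g_\mu\in\ker_{\mathbb R}\beta_\mu$, and $y_\mu$ is real with $\beta_\mu y_\mu\ne0$. Give the remaining players fixed directions $g^1,\dots,g^{N-2n}$.

Give each $g_\mu$ the weight $\kappa=2$ and each $g^l$ the weight $\kappa=1$. Let $G_\lambda$ be the list of all these vectors except $g_\lambda$ and $g_{\bar\lambda}$. We require $\beta_\lambda g\neq0$ for all $g\in G_\lambda$. By item 2, this holds for an open dense set of choices.

For $\mu\in\{\lambda,\bar\lambda\}$, the singular terms cancel:

$$
\pi_\lambda(g_\mu+\epsilon y_\mu)+\pi_\lambda(g_\mu-\epsilon y_\mu)=2\pi_\lambda(y_\mu).
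$$

Hence (8) extends smoothly to $\epsilon=0$, where it becomes

$$
\sum_{\mu\in\{\lambda,\bar\lambda\}}\pi_\lambda(y_\mu)=c_\lambda:=\frac12\Big(\frac N{\rho_\lambda}Kz_\lambda-\sum_{g\in G_\lambda}\kappa(g)\pi_\lambda(g)\Big). \tag{9}
$$

We need only consider real $\lambda$ and $\lambda\in\Lambda_+$, and these equations involve disjoint sets of unknowns. For every $\epsilon$, the difference of the two sides of (8) is annihilated by $\beta_\lambda$. By the implicit function theorem, it is therefore enough to solve each equation (9) at a point where its derivative maps onto the kernel of $\beta_\lambda$. This kernel is taken in $\mathbb R^m$ for real $\lambda$ and in $\mathbb C^m$ otherwise.

*Step 2: solving (9).* For real $\lambda$ we have $\beta_\lambda c_\lambda=1$. Take $y_\lambda=c_\lambda$. The derivative is the identity on $\ker_{\mathbb R}\beta_\lambda$.

For $\lambda\in\Lambda_+$ we have $\beta_\lambda c_\lambda=2$. Suppose that

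$$
0<|\bar\beta_\lambda c_\lambda|<2. \tag{10}
$$

Let $S:\mathbb C\to\mathbb R^m$ be a real-linear right inverse of $\beta_\lambda$. Write the two unknowns as $S(e^{j\theta_a})+x_a$ for $a=1,2$, with $x_a\in\ker_{\mathbb R}\beta_\lambda$. Applying $\bar\beta_\lambda$ to (9) gives

$$
e^{-2j\theta_1}+e^{-2j\theta_2}=\bar\beta_\lambda c_\lambda .
$$

By (10), this has a solution whose two terms are independent over $\mathbb R$, and its derivative in $(\theta_1,\theta_2)$ is onto $\mathbb C$ there. The numbers $e^{-j\theta_1}$ and $e^{-j\theta_2}$ are then also independent over $\mathbb R$. The $x_a$ enter (9) through $e^{-j\theta_1}x_1+e^{-j\theta_2}x_2$, which thus ranges over all of $\ker\beta_\lambda\cap\ker\bar\beta_\lambda\subset\mathbb C^m$. This gives both a solution and the required surjectivity.

*Step 3: arranging (10).* We have

$$
2\bar\beta_\lambda c_\lambda=N\sigma_\lambda/\rho_\lambda-\sum_{g\in G_\lambda}\kappa(g)\zeta_\lambda(g),
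$$

and the weights sum to $N-4$. First treat the $\zeta_\lambda(g)$ as free unimodular numbers, and subtract each term in the direction of the current remainder. By induction, the final remainder has modulus at most

$$
\max\{2,\ N|\sigma_\lambda/\rho_\lambda|-(N-4)\}<4 .
$$

If $N>4$, a small change of one phase makes it nonzero.

It remains to show that, for each vector $g$, the phases $\zeta_\lambda(g)$ that occur can simultaneously approximate any prescribed values. For the $g^l$, and for $g_\mu$ with $\mu$ nonreal, this follows from item 1.

For real $\mu$, the image of $\ker_{\mathbb R}\beta_\mu$ under $v\mapsto(\beta_\lambda v)_{\lambda\in\Lambda_+}$ is either $\mathbb C^{\Lambda_+}$ or a real hyperplane. In the second case $\beta_\mu=\operatorname{Re}\sum_\lambda a_\lambda\beta_\lambda$, and the hyperplane is $\operatorname{Re}\sum_\lambda a_\lambda\xi_\lambda=0$. By item 2, at least two $a_\lambda$ are nonzero. For generic angles $\theta_\lambda$, the hyperplane therefore contains a point $(r_\lambda e^{j\theta_\lambda})$ with all $r_\lambda$ real and nonzero. This gives the phases $e^{-2j\theta_\lambda}$. Since (10) is an open condition, a further small perturbation secures the requirements of Step 1.

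The only case left is $N=4$ with a nonreal pole. Then $n=m=2$, the list $G_\lambda$ is empty, and (8) coincides with (9). The rows $\beta_\lambda,\bar\beta_\lambda$ are coordinates on $\mathbb C^2$. So we only need to write $2\sigma_\lambda/\rho_\lambda$ as a sum of two unimodular numbers, which item 3 permits. ∎

**Corollary 2.** *Under Assumption 3, let $N_*$ be the least positive integer satisfying (6). If there is none, $K$ is not Nash. Otherwise, the least $N$ for which $K$ is $N$-Nash lies between $N_*$ and $\max\{N_*,2n\}$.*

**Remark 3.** A threshold linear in $n$ is unavoidable for every $2\le m\le n$. Take distinct real poles and a matrix $B$ satisfying item 2. Consider the gains with

$$
1-\tau(s)/N=(-1)^n\chi(-s)/\chi(s).
$$

They form an affine space of dimension $n(m-1)$. They satisfy Assumption 3, and they satisfy (6) with equality. If one of them is $N$-Nash, then (7) forces $\tau_i=\tau/N$, so (8) determines the gain from $N$ lines in $\mathbb R^m$. These lines have $N(m-1)$ parameters. For $N<n$, almost none of these gains is $N$-Nash.

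For $n=2$ the threshold $2n$ is exact. Take $B=I$, $F=\operatorname{diag}(-1,-2)$ and $K=\operatorname{diag}(-18,36)$, which is of the above type with $N=3$. With $v_i=(1,r_i)'$, equation (8) reads $\sum r_i=\sum1/r_i=0$. For three real numbers this forces $\sum r_i^2=0$, which is impossible. So $K$ is $4$-Nash but not $3$-Nash.

### C. The general case

Without Assumption 2, a player cannot choose its phases $\zeta_\lambda(v)$ independently at different poles. The resulting constraints can encode a hard combinatorial problem.

The cut polytope $\mathrm{CUT}_m$ is the convex hull of the matrices $vv'$ with $v\in\{\pm1\}^m$. It is full-dimensional in the $D=\binom m2$ off-diagonal coordinates. Deciding whether a rational matrix belongs to it is NP-hard. This is Pitowsky's theorem for the affinely equivalent correlation polytope [15]; see also [16].

**Theorem 4.** *For rational $(A,B,K)$, deciding whether $K$ is Nash is NP-hard, and so is deciding whether $K$ is strictly Nash. This remains true when $F$ has distinct eigenvalues and conditions (a) and (b) of Theorem 2 hold.*

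*Proof.* Let $X$ be a rational symmetric $m\times m$ matrix, $m\ge2$, with unit diagonal and entries in $[-1,1]$. Let $L$ be a common denominator of its entries. We construct a gain that is strictly Nash if $X\in\mathrm{CUT}_m$ and is not Nash otherwise.

*Construction.* Number the triples $(a,b,c)$ with $1\le a<b\le m$ and $c\in\{1,2\}$ by $l=1,\dots,p$, and put $n=2p$. Let $(F,B)$ be the real form of

$$
\dot\xi_l=\lambda_l\xi_l+\beta_lu,\qquad \lambda_l=-1+jl,\qquad \beta_lu=u_a+jc\,u_b .
$$

This pair is controllable, $B$ has rank $m$, and all poles are simple and planar. Put

$$
\epsilon=\frac1{33\,nLD\cdot D!},\qquad q(s)=\prod_{r=1-p}^{p-1}(s-jr).
$$

Define $\tau\in\mathcal T$ by $\phi[\tau]=q(s)q(-s)+\epsilon^2$. The real polynomial $q$ has degree $n-1$, so $\operatorname{Re}\tau\gg0$. The numbers $H_l=q(\lambda_l)q(-\lambda_l)$ satisfy $|H_l|\ge1$, so the residues $\rho_l$ of $\tau$ are nonzero. Define the real matrix $K$ by

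$$
Kz_l=\rho_lX\bar\beta_l'/(1+c^2),
$$

and put $A=F+BK$. All these data are rational and computable in polynomial time. Since $\beta_lKz_l=\rho_l$, the trace function of $K$ is $\tau$. Also

$$
\frac{\sigma_l}{\rho_l}=\frac{1-c^2-2jcX_{ab}}{1+c^2}. \tag{11}
$$

This has modulus at most one, so (b) holds by (5).

*Suppose $X\in\mathrm{CUT}_m$.* Write $X=\sum_i\theta_iv_iv_i'$ with $\theta_i>0$ and sign vectors $v_i$. Define real rows $k_i$ by $k_iz_l=\theta_i\rho_l/\beta_lv_i$. Since $|\beta_lv_i|^2=1+c^2$, we get $\sum_iv_ik_i=K$. Moreover $\tau_i=\theta_i\tau$, so $K$ is strictly Nash by Proposition 1.

*Suppose $K$ is Nash.* Decompose $K$ as in Proposition 1. Since $\operatorname{Re}\tau_i\ge0$, we can factor $\phi[\tau_i]=q_i(s)q_i(-s)$ with $q_i$ real of degree at most $n-1$. Let $\alpha_i$ be the coefficient of $s^{n-1}$ in $q_i$. From (2),

$$
\sum_i\alpha_i^2=1,\qquad\sum_i|q_i(jr)|^2=\epsilon^2\quad(|r|<p).
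$$

With $\dot q=dq/ds$, partial fractions give

$$
\frac{q_i(s)}{q(s)}=\alpha_i+\sum_{|r|<p}\frac{q_i(jr)}{\dot q(jr)(s-jr)} .
$$

At $s=\pm\lambda_l$ every denominator in the sum has modulus at least one. So the vectors $\big(q_i(\pm\lambda_l)/q(\pm\lambda_l)\big)_i$ lie within Euclidean distance $n\epsilon$ of $(\alpha_i)_i$. By the Cauchy–Schwarz inequality,

$$
\sum_i\big|\phi[\tau_i](\lambda_l)/H_l-\alpha_i^2\big|\le2n\epsilon+n^2\epsilon^2\le3n\epsilon .
$$

Let $\mathbb E$ denote the average over the $v_i$ with weights $\alpha_i^2$. Using (3), (4) and $|\phi[\tau](\lambda_l)/H_l-1|\le\epsilon^2$, we obtain

$$
|\sigma_l/\rho_l-\mathbb E\,\zeta_l(v)|<\eta:=4n\epsilon\qquad\text{for all }l. \tag{12}
$$

Undefined phases in (4) are arbitrary, and the others depend continuously on $v_i$. We may therefore perturb the $v_i$ so that no coordinate vanishes and (12) still holds.

Fix $a<b$, and put $x=(v_a^2-v_b^2)/(v_a^2+v_b^2)$ and $y=2v_av_b/(v_a^2+v_b^2)$. For $c=1$ we have $\zeta_l(v)=x-jy$. Then (11) and (12) give $|\mathbb Ex|<\eta$ and $|\mathbb Ey-X_{ab}|<\eta$. For $c=2$,

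$$
\operatorname{Re}\zeta_l(v)=\frac{5x-3}{5-3x}=-\frac35+\frac{16x}{25}+\frac{48x^2}{25(5-3x)},
$$

while $\operatorname{Re}(\sigma_l/\rho_l)=-3/5$. The last term is at least $6x^2/25$, so $\mathbb Ex^2<7\eta$. Since $|y-\operatorname{sgn}(v_av_b)|=1-\sqrt{1-x^2}\le x^2$, we conclude that

$$
|X_{ab}-\mathbb E\operatorname{sgn}(v_av_b)|<8\eta<\frac1{LD\cdot D!}. \tag{13}
$$

The matrix with entries $\mathbb E\operatorname{sgn}(v_av_b)$ belongs to $\mathrm{CUT}_m$. By Cramer's rule, each facet of $\mathrm{CUT}_m$ has an integer inequality with coefficients of modulus at most $D!$. If $X$ violated one, it would do so by at least $1/L$, contradicting (13). Hence $X\in\mathrm{CUT}_m$. ∎

**Remark 4.** Any admissible $X\notin\mathrm{CUT}_m$ gives a gain that satisfies (a) and (b) but is not Nash. An example is $m=3$ with all off-diagonal entries equal to $-1$. So Assumption 2 cannot simply be omitted from Theorem 2, regardless of any complexity hypothesis.

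## IV. Conclusions

When the oscillatory modes are independently actuated, the strictly Nash gains are described by one scalar positive-real condition and one inequality at each planar pole. Under Assumption 3, the same scalar function determines which numbers $N\geq2n$ of single-input players are possible. For general actuators the problem is NP-hard.

We have not classified the boundary points of $\mathcal C$ that are Nash with semidefinite weights, except under Assumption 3. Also open are the exact threshold in Theorem 3 for $n>2$, and the least number of players when $|\rho_\lambda|\le|\sigma_\lambda|<\Sigma_\lambda$.

## Appendix

### A. Lemmas

The first lemma is Kalman's criterion [1], together with a strict version of Kalman–Yakubovich–Popov type. We include a proof because a single player need not control the whole state.

**Lemma 1.** *Let $b\ne0$, $\psi=k(sI-F)^{-1}b$ and $\Phi=2\operatorname{Re}\psi-|\psi|^2$. Condition (1) implies $\Phi\ge0$, and the converse holds if $(F,b)$ is controllable. With no controllability assumption, the strict form of (1) is equivalent to $\Phi\gg0$.*

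*Proof.* Put $g=(j\omega I-F)^{-1}b$. For symmetric $P$,

$$
\bar g'(F'P+PF)g=-2\operatorname{Re}b'Pg. \tag{14}
$$

Since $\|g\|^2\gg0$, this gives both necessity statements.

Conversely, suppose $\Phi\ge\epsilon\|g\|^2$, where $\epsilon>0$ in the strict case and $\epsilon=0$ otherwise. Let $U$ be the span of the vectors $F^rb$. Spectral factorization over the minimal polynomial of $b$ gives a real row $c$ with $\Phi-\epsilon\|g\|^2=|cg|^2$. Solve

$$
F'P_0+P_0F=-(k'k+c'c+\epsilon I).
$$

By (14), the row $e=k-b'P_0$ satisfies $\operatorname{Re}eg\equiv0$. As $eg$ is stable and strictly proper, $eg\equiv0$, so $e$ vanishes on $U$. If $U=\mathbb R^n$, we are done.

In the remaining strict case, put $P_1=P_0+(be+e'b')/\|b\|^2$. Then $b'P_1=k$. The matrices $P_1$ and $P_0$ define the same bilinear form on $U$, so $F'P_1+P_1F+k'k$ is negative definite on $U$. Let $E$ be the orthogonal projector onto $U^\perp$, and put $P_2=\int_0^\infty e^{F't}Ee^{Ft}dt$. Then $P_2b=0$ and $F'P_2+P_2F=-E$. For large $\gamma$, the matrix $P_1+\gamma P_2$ satisfies the strict form of (1). ∎

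**Lemma 2.** *Let $\phi_1,\dots,\phi_N$ be real even polynomials, nonnegative on the imaginary axis. Suppose $\sum_i\phi_i(s)=h(s)h(-s)$ with $h$ real and Hurwitz. If $\operatorname{Re}\lambda<0$, then*

$$
\sum_i|\phi_i(\lambda)|\le\tfrac12\big(|h(\lambda)|^2+|h(-\lambda)|^2\big).
$$

*Proof.* Write each $\phi_i(j\omega)$ as a sum of two squares of real polynomials in $\omega$. Collect these $2N$ polynomials in a vector $e(\omega)$, and put $\xi=e(j\lambda)$. Then

$$
\sum_i|\phi_i(\lambda)|\le\|\xi\|^2,\qquad \xi'\xi=h(\lambda)h(-\lambda).
$$

Choose $\theta$ with $e^{-2j\theta}\xi'\xi\ge0$. Then $\xi=e^{j\theta}(\alpha p+j\gamma q)$ with real orthonormal $p,q$ and $\alpha\ge\gamma\ge0$.

The polynomial $G(s)=(p-jq)'e(-js)$ satisfies $|G|\le|h|$ on the imaginary axis. The maximum principle for $G/h$ in the right half-plane gives

$$
\alpha+\gamma=|G(-\lambda)|\le H:=|h(-\lambda)| .
$$

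Put $x=\alpha+\gamma$ and $y=\alpha-\gamma$. Then $0\le y\le x\le H$ and $xy=H|h(\lambda)|$. Expanding $(H^2-x^2)(H^2-y^2)\ge0$ gives $x^2+y^2\le H^2+|h(\lambda)|^2$. Since $x^2+y^2=2\|\xi\|^2$, the claim follows. ∎

**Lemma 3.** *Let Assumption 2 hold, and let $Y\in\mathbb R^{n\times m}$ satisfy $\operatorname{tr}KY\ge0$ for all $K\in\mathcal C$. Then, on all of $\mathbb R^{m\times n}$, $\operatorname{tr}KY$ is a real-linear function of $\tau$ and the numbers $\sigma_\lambda$, $\lambda\in\Lambda_+$.*

*Proof.* Let $v$ be regular, and put $b=Bv$ and $y=Yv$. By Proposition 1 and continuity, $b'Py\ge0$ whenever $F'P+PF\preceq0$. Taking $F'P+PF=-c'c$ gives

$$
\int_0^\infty(ce^{Ft}b)(ce^{Ft}y)\,dt\ge0\qquad\text{for every real row }c. \tag{15}
$$

*Step 1: $Yv=f_v(F)Bv$ for a real polynomial $f_v$ of degree less than $d$.* Let the row $c_0$ annihilate all $F^rb$. Replace $c$ by $c+\gamma c_0$ in (15), with $\gamma$ an arbitrary real number. It follows that $c_0e^{Ft}y$ is orthogonal in $L^2(0,\infty)$ to all the functions $ce^{Ft}b$. By regularity, these functions fill the solution space of $\chi(d/dt)f=0$, which contains $c_0e^{Ft}y$. Hence $c_0y=0$, so $y$ lies in the span of the $F^rb$.

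*Step 2: the $f_v$ are uniformly bounded.* At each pole,

$$
(F-\lambda I)^{d_\lambda-1}\Pi_\lambda Yv=f_v(\lambda)M_\lambda v. \tag{16}
$$

On its cyclic subspace, $(F,b)$ is similar to a fixed controllable pair $(F_0,b_0)$ with characteristic polynomial $\chi$. Let $W\succ0$ be the controllability Gramian of this pair. Then (15) says that

$$
H(f_v):=f_v(F_0)W+Wf_v(F_0)'\succeq0 .
$$

In particular $\operatorname{Re}f_v(\lambda)\ge0$ at every pole. By (16), $\operatorname{Re}f_v(\lambda)\|M_\lambda v\|^2$ agrees on regular vectors with a real quadratic form in $v$. This form is positive semidefinite and vanishes where $M_\lambda v=0$. It is therefore at most a constant times $\|M_\lambda v\|^2$. Consequently

$$
\operatorname{tr}W^{-1}H(f_v)=2\sum_\lambda d_\lambda\operatorname{Re}f_v(\lambda)
$$

is bounded, and so is $H(f_v)$.

The linear map $H$ is injective on polynomials of degree less than $d$. Indeed, with $y_0=f(F_0)b_0$ we have $F_0H(f)+H(f)F_0'=-(y_0b_0'+b_0y_0')$, which vanishes only if $y_0=0$. Thus $f_v$ is bounded.

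*Step 3: the form of $Y$.* Fix $\lambda$, and abbreviate $J=F-\lambda I$, $\delta=d_\lambda$, $\Pi=\Pi_\lambda$ and $M=M_\lambda$. The Taylor coefficients $a_r(v)$ of $f_v$ at $\lambda$ are bounded, and

$$
\Pi Yv=\sum_{r<\delta}a_r(v)J^r\Pi Bv. \tag{17}
$$

Suppose that $a_0,\dots,a_{r-1}$ are constant. Multiplying (17) by $J^{\delta-1-r}$ gives $a_r(v)Mv=Lv$ for a fixed complex matrix $L$. There are two cases.

- *$M$ has independent rows $\mu_1,\mu_2$.* The corresponding rows $\ell_1,\ell_2$ of $L$ satisfy the polynomial identity $(\ell_1v)(\mu_2v)=(\ell_2v)(\mu_1v)$. Unique factorization gives $\ell_1=\alpha\mu_1$ for a constant $\alpha$. By density $L=\alpha M$, so $a_r$ is constant.
- *$M=z\beta$ has rank one.* Then $a_r(v)=\ell v/\beta v$ for some row $\ell$. Boundedness forces $\ell$ to vanish on $\ker_{\mathbb R}\beta$, so $\ell=\alpha\beta+\gamma\bar\beta$. Thus $a_r$ is constant unless $\lambda$ is planar, in which case $a_r=\alpha+\gamma\zeta_\lambda$.

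We claim that $a_r$ is constant at a planar pole too if $r<\delta-1$. In that situation Assumption 2 gives $m=n$, so $\Pi B$ maps $\mathbb R^m$ onto the complex generalized eigenspace. Choose a real $v_0$ with $Mv_0=0$ and $J^{\delta-2}\Pi Bv_0\neq0$. Multiplying (17) by $J^{\delta-2-r}$ gives

$$
a_r(v)J^{\delta-2}\Pi Bv+a_{r+1}(v)Mv=L_1v
$$

for a fixed matrix $L_1$. Put $v=v_0+\epsilon v_1$ with $v_1$ regular. For small $\epsilon\neq0$ this vector is regular, and $a_r(v)=a_r(v_1)$. Letting $\epsilon\to0$ yields $a_r(v_1)J^{\delta-2}\Pi Bv_0=L_1v_0$. So $a_r(v_1)$ does not depend on $v_1$.

By induction on $r$ and density,

$$
\Pi Y=\sum_{r<\delta}\alpha_rJ^r\Pi B+\gamma\,z_\lambda\bar\beta_\lambda ,
$$

where the last term is present only at planar poles. The numbers $\operatorname{tr}KJ^r\Pi B$ are Laurent coefficients of $\tau$ at $\lambda$, and $\operatorname{tr}Kz_\lambda\bar\beta_\lambda=\sigma_\lambda$. Summing $\operatorname{tr}K\Pi_\lambda Y$ over the poles proves the lemma. ∎
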